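\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{On Recovering Maximum Likelihood from\\ the Distinguishability Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial networks (GANs) fit a generator by playing a minimax game over the log likelihood of a binary classifier. \citet{goodfellow15} concluded that this game cannot supply the generator with the gradient of maximum likelihood estimation (MLE), whichever discriminator network is used. His argument covers the unrestricted Bayes-optimal discriminator. We study arbitrary discriminator classes, and find that the answer depends on whether the discriminator may flip a coin. Specifically:
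(i) With one random bit in the output unit, the unmodified game has exactly the MLE objective and gradient, up to a scale factor, for all data and generator distributions whose ratio is at most a given $R$. We find the best possible factor for every $R$.
(ii) No deterministic class achieves this. For classes that contain the constant classifier $1/2$, the impossibility holds even inside any single smooth model with two effective parameters.
(iii) For any sufficiently smooth, identifiable, nonsingular model with compact parameter set, one random bit also makes the game exactly equivalent to MLE on a finite training set, with high probability and even under misspecification.
\end{abstract}

\section{Introduction}

A generative model can be judged by the probability it assigns to the data, or by how hard its samples are to tell apart from the data. The first criterion leads to maximum likelihood estimation (MLE). The second leads to noise-contrastive estimation \citep{nce} and to generative adversarial networks \citep{gan}. These two methods share the \emph{distinguishability game value function}
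\[
V(D;p,q)=\E_{x\sim p}\log D(x)+\E_{x\sim q}\log(1-D(x)),
\]
where $p$ is the data distribution, $q$ is the generator distribution, and $D(x)\in[0,1]$ is the output of the discriminator. In a GAN, $D$ maximizes $V$ and $q$ minimizes it.

\citet{goodfellow15} asked when $V$ reproduces the MLE gradient. For noise-contrastive estimation he showed that it does if the noise tracks the model. For GANs he observed that the generator would have to pay $-r(x)$ for a sample $x$, where $r=p/q$, whereas the Bayes-optimal discriminator charges $-\log(1+r(x))$. He concluded that no discriminator network gives the MLE gradient, so that $V$ has to be replaced.

Later work has either replaced $V$ or obtained a weaker form of equivalence. The $f$-GAN of \citet{fgan} recovers the Kullback--Leibler divergence from a different value function, due to \citet{nwj}. Discriminators that are linear in fixed features lead to moment matching \citep{lbc}. For exponential families, several adversarial criteria accordingly have the MLE as their solution \citep{broniatowski,overkill}. \citet{lc} and \citet{ft} give dual formulas for convex discriminator classes, and \citet{lc} show that a linear discriminator turns even the Kullback--Leibler $f$-GAN into a hybrid of MLE and the method of moments. For general smooth models, \citet{kaji} and \citet{shen} prove that GANs can be \emph{asymptotically} equivalent to MLE when the model is \emph{correctly specified}.

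In this paper we keep $V$, let the discriminator class be arbitrary, and ask for exact equality. We show
\begin{itemize}
\item One fair coin in the discriminator suffices to turn $V$ into maximum likelihood (Theorem~\ref{thm:can}), and our construction has the optimal scale factor (Theorem~\ref{thm:sharp}).
\item Goodfellow's impossibility result extends from one discriminator to all deterministic classes, and, under mild conditions, to parametric generators (Theorem~\ref{thm:cannot}). On compact families of continuous distributions, deterministic classes can nevertheless come arbitrarily close (Theorem~\ref{thm:approx}).
\item With the coin, exact equivalence is possible at finite sample size, without assuming an exponential family or a correct model (Theorem~\ref{thm:finite}).
\end{itemize}

A discriminator may use internal noise $\omega$, independent of $x$. The value $V$ is then averaged over $\omega$, as it is when the discriminator is trained with dropout \citep{gan}. In terms of the \emph{payoffs} $f_D(x)=\E_\omega\log D(x,\omega)$ and $g_D(x)=\E_\omega\log(1-D(x,\omega))$,
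\[
V(D;p,q)=\E_pf_D+\E_qg_D .
\]
We fix a class $\cD$ of discriminators before seeing the data and write $L(p,q)=\sup_{D\in\cD}V(D;p,q)$. A \emph{best response} is a member of $\cD$ that attains this supremum with a finite value.

Let $\{p_\theta\}$ be a model with score $s_\theta=\nabla_\theta\log p_\theta$. We say that $\cD$ \emph{implements MLE at rate $c>0$} for the data $p$ if, at every $\theta$, some best response $D$ satisfies
\begin{equation}\label{eq:match}
\nabla_\theta V(D;p,p_\theta)=\E_{p_\theta}[s_\theta\, g_D]=-c\,\E_p s_\theta .
\end{equation}
Here $D$ is held fixed during differentiation. We say that $\cD$ implements MLE at rate $c$ \emph{in function space} at $(p,q)$ if some best response satisfies
\begin{equation}\label{eq:fs}
g_D=\text{const}-c\,r \quad\text{almost everywhere.}
\end{equation}
This is Goodfellow's criterion up to the factor $c$, which a learning rate can absorb. It implies Eq.~\ref{eq:match} for every smooth model through $q$. Restricting attention to best responses is essential, since otherwise $D=1-e^{-r}$ would trivially qualify.

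We use the following regularity conventions. Densities are taken with respect to a probability measure on the sample space $\cX$, and we assume that $\cX$ can be split into three sets of positive measure. A density is \emph{regular} if its logarithm is bounded. A model is \emph{smooth} if its parameter set $\Theta\subseteq\mathbb R^k$ is convex and $\theta\mapsto\log p_\theta$ is twice continuously differentiable as a map into the bounded functions with the supremum norm. On a finite or compact $\cX$, it suffices that $p_\theta(x)$ is positive and jointly continuous along with its first two $\theta$-derivatives. We write $I_\theta=\E_{p_\theta}[s_\theta s_\theta^\top]$ for the Fisher information.

\section{Coin-flipping discriminators}

The payoffs of a deterministic discriminator are tied together by $e^{f_D}+e^{g_D}=1$. For a noisy discriminator, Jensen's inequality gives only
\begin{equation}\label{eq:jensen}
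e^{f_D(x)}+e^{g_D(x)}\le 1 .
\end{equation}
It is classical that randomization convexifies a set of attainable risks \citep{ferguson}, and \citet{arora} used mixtures of discriminators to obtain equilibria in GANs. We need the fact that a single fair coin fills the region in Eq.~\ref{eq:jensen}.

\begin{lemma}\label{lem:coin}
Let $\alpha\ge0$, $\beta>0$ and $\alpha+\beta\le1$. The polynomial
\[
Q(z)=z^2-(1+\alpha^2-\beta^2)z+\alpha^2
\]
has two roots $D_-\le D_+$ in $[0,1)$, and both are positive if $\alpha>0$. An output equal to $D_-$ or $D_+$ with probability $\frac12$ each has payoffs $f=\log\alpha$ and $g=\log\beta$.
\end{lemma}

\begin{proof}
We have $Q(0)=\alpha^2$, $Q(1)=\beta^2$ and $Q(\alpha)=-\alpha\big((1-\alpha)^2-\beta^2\big)\le0$. For $\alpha>0$ this places both roots in $(0,1)$. For $\alpha=0$ the roots are $0$ and $1-\beta^2$. Finally, $D_-D_+=Q(0)=\alpha^2$ and $(1-D_-)(1-D_+)=Q(1)=\beta^2$.
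\end{proof}

Given functions $\alpha(x)$ and $\beta(x)$, we call the resulting discriminator a \emph{coin-flipping discriminator}. One can also view it as a network with two tied deterministic heads whose values of $V$ are averaged.

A discriminator that is free to drop the coin gains nothing by using it. We will build the coin into the class, so that the size of the noise depends on the prediction and the discriminator cannot avoid it.

\section{GANs can implement maximum likelihood}

For $R>1$, let $c_R$ be the unique positive solution $c$ of
\[
R^{c}+e^{-c(R-1)}=2 .
\]
For $0<c\le c_R$, let $\cD_{c,R}$ consist of the coin-flipping discriminators $D_t$ with
\begin{equation}\label{eq:unit}
\alpha(x)=\tfrac12\,t(x)^c,\qquad \beta(x)=\tfrac12\,e^{-c(t(x)-1)},
\end{equation}
where $t:\cX\to[0,R]$ is any measurable function. In a network, $t(x)$ is the learned scalar and everything after it is a fixed output unit. The class depends on neither the model nor the data.

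\begin{theorem}\label{thm:can}
The class $\cD_{c,R}$ is well defined and contains the constant $\frac12$. For all densities $q>0$ and $p\le Rq$, the unique best response, up to null sets, is $t=r$. It satisfies Eq.~\ref{eq:fs}, and
\[
L(p,q)=-2\log2+c\,\KL(p\,\|\,q).
\]
Moreover $c_R<\frac12$, $c_R\to\frac12$ as $R\downarrow1$, and $c_R\log R\to\log2$ as $R\to\infty$.
\end{theorem}

\begin{proof}
Put $G(c,t)=t^c+e^{-c(t-1)}-2$. The function $G(\cdot,R)$ is strictly convex, vanishes at $0$, has slope $\log R-(R-1)<0$ there, and tends to infinity. So $c_R$ exists and is unique, and for $c>0$ we have $G(c,R)\le0$ exactly when $c\le c_R$.

For $0<c<1$ and $t>0$, the derivative $\partial_tG$ has the sign of
\[
m(t)=c(t-1)-(1-c)\log t .
\]
This function is strictly convex, with $m(1)=0$ and $m'(1)=2c-1$. If $c=\frac12$, then $m>0$ away from $1$. Hence $G(\frac12,R)>G(\frac12,1)=0$, and $c_R<\frac12$. If $c<\frac12$, then $G(c,\cdot)$ increases to $0$ on $[0,1]$, and on $[1,\infty)$ it first decreases and then increases. Thus $c\le c_R$ implies $G(c,t)\le0$ on all of $[0,R]$. This is the condition $\alpha+\beta\le1$ of Lemma~\ref{lem:coin}. For $t\equiv1$ we get $Q(z)=(z-\frac12)^2$, so $\frac12\in\cD_{c,R}$.

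The first limit holds because, for each $c<\frac12$, $G(c,R)<0$ when $R$ is close to $1$. The second holds because $G(a/\log R,R)\to e^a-2$ for each $a>0$.

By Lemma~\ref{lem:coin}, with the convention $0\log0=0$,
\begin{equation}\label{eq:value}
V(D_t;p,q)=-2\log2+c\,\E_q\big[r\log t-t+1\big].
\end{equation}
The expectation is the variational bound of \citet{nwj}. Its integrand is uniquely maximized at $t=r$, where the expectation equals $\KL(p\|q)$ and $g_{D_t}=-\log2-c(r-1)$.
\end{proof}

Both players use the original $V$, and the game is still zero-sum. The objective matches that of MLE as well as the gradient, so the two have the same minimizers over any family of generators obeying the ratio bound. The dependence on $R$ is mild: $R=2^{100}$ gives $c_R\approx0.01$. On a finite sample space where the generator gives each point probability at least $1/R$, the theorem covers every data distribution, including empirical ones.

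Unbounded ratios can be handled if we do not insist that the class contain $\frac12$. Fix a function $R(x)\ge1$, allow $0\le t(x)\le R(x)$, and replace Eq.~\ref{eq:unit} by $\alpha=t/(2R)$ and $\beta=e^{-t}/2$. Whenever $p\le Rq$ and $\E_p\log R<\infty$, the same pointwise maximization gives $t=r$ and
\[
L(p,q)=\KL(p\|q)-\E_p\log R-1-2\log2 .
\]
This class implements MLE at rate $1$.

\section{Interpreting matched gradients}

We now derive consequences of Eq.~\ref{eq:match} that hold for every class $\cD$. No convexity or differentiability is assumed of the class. Matching gradients first determines the value of the game, and then determines the payoff on the data.

\begin{lemma}\label{lem:value}
If $\cD$ implements MLE at rate $c$ for the data $p$ on a smooth model, then $L(p,p_\theta)+c\,\E_p\log p_\theta$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
Call this finite quantity $W(\theta)$. Both payoffs are nonpositive, so $\|\log(q'/q)\|_\infty\le\epsilon$ implies
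\[
e^{\epsilon}V(D;p,q)\le V(D;p,q')\le e^{-\epsilon}V(D;p,q)
\]
for every $D$. Taking suprema shows that $W$ is continuous. If $D$ is a best response at $\theta$ satisfying Eq.~\ref{eq:match}, then
\[
W(\theta')-W(\theta)\ \ge\ V(D;p,p_{\theta'})-V(D;p,p_\theta)+c\,\E_p\log\frac{p_{\theta'}}{p_\theta}\ =\ o(|\theta'-\theta|).
\]
Along any segment, $W$ is therefore continuous with nonnegative right Dini derivatives, and hence nondecreasing. Traversing the segment in both directions shows that $W$ is constant.
\end{proof}

Let $j(t)=t\log t-(1+t)\log\frac{1+t}2$. Then $j(1)=j'(1)=0$ and $j''(t)=1/(t(1+t))$, and $\E_qj(r)$ is twice the Jensen--Shannon divergence. If $\frac12\in\cD$, then
\begin{equation}\label{eq:sandwich}
-2\log2\ \le\ L(p,q)\ \le\ -2\log2+\E_q\,j(r).
\end{equation}
The upper bound is the value of the Bayes-optimal discriminator \citep{gan}, and applies for each value of $\omega$.

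\begin{lemma}\label{lem:data}
Let $\frac12\in\cD$ and let $p,q$ be regular. Suppose that
\[
L(p',q)=L(p',p)+c\,\E_{p'}\log(p/q)
\]
for all densities $p'$ with $\|\log(p'/p)\|_\infty$ small enough. Then $L(p,q)=-2\log2+c\,\KL(p\|q)$, and every best response at $(p,q)$ has $f_D=\mathrm{const}+c\log r$ almost everywhere.
\end{lemma}

\begin{proof}
Taking $p'=p$ and using Eq.~\ref{eq:sandwich} gives the first claim. Now take $p'=p(1+\epsilon w)$, with $w$ bounded and $\E_pw=0$. For a best response $D$ at $(p,q)$,
\[
V(D;p',q)-c\,\E_{p'}\log r\ \le\ L(p',p)\ \le\ -2\log2+O(\epsilon^2).
\]
The left side is affine in $\epsilon$ and equals $-2\log2$ at $\epsilon=0$. Its slope $\E_p[w\,(f_D-c\log r)]$ must therefore vanish. This holds for every such $w$, so $f_D-c\log r$ is constant.
\end{proof}

As a first application, the rate in Theorem~\ref{thm:can} cannot be improved by any amount of randomness.

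\begin{theorem}\label{thm:sharp}
Suppose a class containing $\frac12$ implements MLE at rate $c$ in function space at all regular pairs with $p\le Rq$. Then $c\le c_R$.
\end{theorem}

\begin{proof}
Fix $1<t<R$ and $\eta=1/(4R)$. Split $\cX$ into three cells. Let $q$ and $p$ be constant on the cells, with masses $(\eta,\frac12,\frac12-\eta)$ and $(t\eta,\frac12,\frac12-t\eta)$ respectively. Every $p'$ close to $p$ satisfies $p'\le R\,((1-\lambda)p+\lambda q)$ for all $\lambda\in[0,1]$. Lemma~\ref{lem:value}, applied to this segment of generators, verifies the hypothesis of Lemma~\ref{lem:data}.

Some best response at $(p,q)$ therefore has $f_D=\kappa+c\log r$ and $g_D=\kappa'-c(r-1)$. Its value is $\kappa+\kappa'+c\,\KL(p\|q)$, so $e^\kappa e^{\kappa'}=\frac14$. On the second cell $r=1$, and Eq.~\ref{eq:jensen} gives $e^\kappa+e^{\kappa'}\le1$. Together these force $e^\kappa=e^{\kappa'}=\frac12$. On the first cell, Eq.~\ref{eq:jensen} now reads $t^c+e^{-c(t-1)}\le2$. Letting $t\uparrow R$ gives $c\le c_R$.
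\end{proof}

\section{Deterministic discriminators cannot implement maximum likelihood}

Comparing $-r$ with $-\log(1+r)$ does not settle the deterministic case, for two reasons. The best response in a restricted class need not resemble the Bayes classifier. Also, a parametric generator sees only $k$ linear functionals of $g_D$, so Eq.~\ref{eq:match} is far weaker than Eq.~\ref{eq:fs}. The next theorem addresses both points, and needs only data that are arbitrarily close to one distribution.

\begin{theorem}\label{thm:cannot}
Let $\cD$ be a class of deterministic discriminators. Let $p_0$ be regular, let $c,\epsilon>0$, and let $\cP$ be the set of densities $p$ with $\|\log(p/p_0)\|_\infty<\epsilon$.
\begin{enumerate}
\item[(a)] There is a pair in $\cP\times\cP$ at which $\cD$ does not implement MLE at rate $c$ in function space.
\item[(b)] Suppose $\frac12\in\cD$. Take any smooth model with $p_{\theta_0}=p_0$ at an interior point $\theta_0$ where $I_{\theta_0}$ has rank at least two. Then for some $p\in\cP$, the class does not implement MLE at rate $c$ on this model.
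\item[(c)] Rank one suffices in (b) if $\cD$ is closed under adding a constant to the logit, as it is when the network has an output bias.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Suppose otherwise. Split $\cX$ into three cells, and consider the members of $\cP$ that are proportional to $p_0$ on each cell. We identify them with their vectors of cell masses, which form an open convex subset of the simplex. By Lemma~\ref{lem:value} applied to segments,
\[
h(p)=L(p,q)+c\sum_i p_i\log q_i
\]
does not depend on $q$. It is a finite supremum of affine functions of $p$, so it is convex and is differentiable at some point $p$. Fix that point, and write the tangent there as $p'\mapsto\sum_i\gamma_ip'_i$.

For each $q$, Eq.~\ref{eq:fs} provides a best response that equals $D_i=1-Be^{-cr_i}$ on cell $i$, for some $B=B(q)>0$. Since $\E_q\log(1-D)=\log B-c$, the function
\[
p'\mapsto\sum_ip'_i\,(\log D_i+\log B-c+c\log q_i)
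\]
lies below $h$ and touches it at $p$. It must be the tangent. Hence $D_i=A_ir_i^c/B$, where $A_i=e^{\gamma_i+c}p_i^{-c}>0$ does not depend on $q$. Equating the two expressions for $D_i$ gives
\[
A_ir_i^c/B+Be^{-cr_i}=1,\qquad i=1,2,3 .
\]
Fix $q_1$ and let $q_2$ range over a small closed interval. The equation for $i=1$ is quadratic in $B$, so $B$ takes at most two values. For one of them, the equation for $i=2$ holds at infinitely many $r_2$ in a compact subset of $(0,\infty)$. By analyticity it holds for all $r_2>0$. This is false as $r_2\to\infty$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Suppose $\cD$ implements MLE at rate $c$ for every member of $\cP$. We will show both that $c<\frac12$ and that $c=\frac12$.

Put $q=p_0$, and choose a direction $v$ such that $s=v^\top s_{\theta_0}$ has $\E_qs^2=1$. In case (b) we also arrange that $\E_qs^3=0$. To do so, take a plane on which $I_{\theta_0}$ is positive definite. The function $v\mapsto\E_qs^3$ is odd and continuous on the ellipse $v^\top I_{\theta_0}v=1$ in that plane, so it has a zero.

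For small $\delta>0$, let $p=p_{\theta_0+\delta v}\in\cP$ and $u=\log r$. Uniformly in $x$,
\begin{equation}\label{eq:taylor}
u=\delta s+O(\delta^2),\qquad r-1-u=\tfrac12\delta^2s^2+O(\delta^3).
\end{equation}
In particular $p\ne q$. Lemmas~\ref{lem:value} and~\ref{lem:data} apply to both $(p,q)$ and $(q,p)$.

First we bound $c$. The function $(t-1)\log t$ and its derivative vanish at $1$. Its second derivative $(1+t)/t^2$ exceeds $4j''(t)$ for $t\neq1$. This gives the known inequality $(t-1)\log t>4j(t)$ for $t\neq1$ \citep{taneja}. Adding the upper bounds of Eq.~\ref{eq:sandwich} for $(p,q)$ and $(q,p)$, we obtain
\[
c\,\E_q[(r-1)\log r]=c\,\KL(p\|q)+c\,\KL(q\|p)\le2\,\E_qj(r)<\tfrac12\,\E_q[(r-1)\log r].
\]
Hence $c<\frac12$.

Next let $D$ be a best response at $(p,q)$ that satisfies Eq.~\ref{eq:match}. Because $D$ is deterministic, Lemma~\ref{lem:data} identifies it up to one constant $b=b(\delta)$:
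\[
D=\tfrac12e^{y},\qquad y=cu+b .
\]
Its value is finite, so $e^y<2$ almost everywhere. Define $\Lambda=-\log\big(1-(e^y-1)^2\big)$. Then
\[
\log D=-\log2+y,\qquad \log(1-D)=-\log2-y-\Lambda .
\]
Substitute these into $V(D;p,q)=-2\log2+c\,\E_pu$ and into Eq.~\ref{eq:match}. Using $\E_qr=1$ and $\E_qs=0$, we obtain two exact identities,
\begin{equation}\label{eq:two}
\E_q\Lambda=c\,\E_q[r-1-u],\qquad \E_q[s\Lambda]=c\,\E_q[s\,(r-1-u)] .
\end{equation}
Since $\Lambda\ge(e^y-1)^2$, the first gives $\E_q(e^y-1)^2=O(\delta^2)$. As $y=b+O(\delta)$ uniformly, this forces $b=O(\delta)$. Therefore $\Lambda=(c\delta s+b)^2+O(\delta^3)$ uniformly. Eqs.~\ref{eq:taylor} and~\ref{eq:two} now give
\begin{align}
c^2\delta^2+b^2&=\tfrac12c\,\delta^2+O(\delta^3),\label{eq:one}\\
c^2\delta^2\,\E_qs^3+2c\,\delta b&=\tfrac12c\,\delta^2\,\E_qs^3+O(\delta^3).\label{eq:skew}
\end{align}

In case (b), Eq.~\ref{eq:skew} gives $b=O(\delta^2)$. In case (c), optimality of the output bias gives $\E_p[1-D]=\E_qD$, that is, $\E_q[(1+r)e^y]=2$. The left side of this last equation is $2+2b+O(\delta^2)$, so again $b=O(\delta^2)$. In both cases, dividing Eq.~\ref{eq:one} by $\delta^2$ and letting $\delta\to0$ gives $c^2=c/2$. So $c=\frac12$, a contradiction.
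\end{proof}

Theorem~\ref{thm:cannot} concerns exact equality. For continuous data, a deterministic discriminator can use a low-order digit of its input as a nearly fair coin. This is in the spirit of the elimination of randomization by \citet{dww}.

\begin{theorem}\label{thm:approx}
Let $\cX=[0,1]^d$ with Lebesgue measure. Take a smooth model with compact $\Theta$, and a set $\cP$ of densities that is compact in the supremum norm. Suppose $1/R\le p/p_\theta\le R$ for all $p\in\cP$ and $\theta\in\Theta$. For every $0<c\le c_R$ and $\epsilon>0$ there is a deterministic class containing $\frac12$ such that, for all $p\in\cP$ and $\theta\in\Theta$, best responses exist and each of them satisfies
\[
\big|\nabla_\theta V(D;p,p_\theta)+c\,\E_ps_\theta\big|\le\epsilon .
\]
\end{theorem}

\begin{proof}
Let $\mathcal T$ consist of the constant $1$ and all the ratios $p/p_\theta$. It is compact in the supremum norm. Let $\sigma_N(x)=\pm1$ according to the $N$th binary digit of $x_1$. For $t\in\mathcal T$, let $D_t^N$ be $D_t$ with its coin replaced by $\sigma_N(x)$.

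Each payoff of $D_t^N$ differs from that of $D_t$ by $\sigma_N(x)$ times a fixed continuous function of $t(x)\in[1/R,R]$. We have $\int\sigma_Nw\to0$ uniformly over $w$ in any compact subset of $L^1$. So the values and generator gradients of $D_t^N$ and $D_t$ differ by at most some $\epsilon_N\to0$, uniformly in $t$, $p$ and $\theta$.

A best response in $\{D_t^N:t\in\mathcal T\}$ exists by compactness. Since $r=p/p_\theta\in\mathcal T$, its index $t$ comes within $2\epsilon_N$ of maximizing Eq.~\ref{eq:value}. Thus
\[
2\epsilon_N\ \ge\ c\,\E_{p_\theta}\big[r\log(r/t)-r+t\big]\ \ge\ \frac{c}{2R}\,\E_{p_\theta}(r-t)^2 .
\]
Its gradient is within $\epsilon_N$ of $-c\,\E_{p_\theta}[s_\theta t]$. By the Cauchy--Schwarz inequality, this tends uniformly to $-c\,\E_{p_\theta}[s_\theta r]=-c\,\E_ps_\theta$. It remains to take $N$ large.
\end{proof}

\section{Maximum likelihood on a finite training set}

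On a continuous space, an empirical distribution has no density ratio. An unrestricted discriminator separates it perfectly from every generator, and the Kullback--Leibler $f$-GAN has infinite value. Here we show that a suitable class still recovers the training set log likelihood exactly. As before, the expectation over the generator is exact.

Let $\Theta$ be a closed ball in $\mathbb R^k$, and let $m>k/2+2$ be an integer. Suppose that $\theta\mapsto\log p_\theta$ is $m$ times continuously differentiable into the bounded functions, that distinct parameters give distinct distributions, and that every $I_\theta$ is invertible. Let $\cP$ be any set of densities with values in a fixed interval $[1/B,B]$. Its members need not belong to the model.

\begin{theorem}\label{thm:finite}
There are a class $\cD$ of coin-flipping discriminators and constants $a,n_0>0$, depending only on the model and $\cP$, with the following property. Let $P_n$ be the empirical distribution of $n\ge n_0$ independent samples $x_1,\dots,x_n$ from any member of $\cP$. With probability at least $1-e^{-an}$, simultaneously for all $\theta\in\Theta$,
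\[
\max_{D\in\cD}V(D;P_n,p_\theta)=-\frac1n\sum_{i=1}^n\log p_\theta(x_i)+C(P_n),
\]
where $C(P_n)$ does not depend on $\theta$, and every best response satisfies Eq.~\ref{eq:match} with $p=P_n$ and $c=1$.
\end{theorem}

The discriminator will announce a guess $F$ of the whole negative log likelihood function and a guess $\tau$ of the generator's parameter. We design its payoffs so that it does best by guessing both correctly.

\begin{proof}
Let $H$ be the Sobolev Hilbert space $H^m(\Theta)$, with norm $\|\cdot\|$. Since $m>k/2+2$, it embeds continuously in $C^2(\Theta)$. The functions $\ell_x:\theta\mapsto-\log p_\theta(x)$ satisfy $\|\ell_x\|\le M$ for some $M$ independent of $x$. For any distribution $P$, its negative log likelihood is $N_P=\E_P\ell_x\in H$.

Let $\eta,\Gamma>0$ be constants to be chosen. Consider the triples $(\rho,F,\tau)\in\cP\times H\times\Theta$ for which $e=F-N_\rho$ has $\|e\|\le\eta$. To each triple assign the functions
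\begin{align*}
f(x)&=-\log p_\tau(x)+\Gamma\big(2\langle F,\ell_x\rangle-\|F\|^2\big),\\
g(x)&=1-\frac{\rho(x)}{p_\tau(x)}+\nabla e(\tau)^\top I_\tau^{-1}s_\tau(x).
\end{align*}
All of these are bounded in absolute value by a common constant $K$. Let $\cD$ consist of the coin-flipping discriminators with $\alpha=\frac12\exp(f-K)$ and $\beta=\frac12\exp(g-K)$. By Lemma~\ref{lem:coin},
\[
V(D;P,p_\theta)=\E_Pf+\E_{p_\theta}g-2K-2\log2 .
\]
The data term is
\begin{equation}\label{eq:f}
\E_Pf=N_P(\tau)+\Gamma\|N_P\|^2-\Gamma\|F-N_P\|^2 .
\end{equation}
For the generator term, write $\Delta=\theta-\tau$ and $u=\log(p_\theta/p_\tau)$. Then
\[
\E_{p_\theta}g=N_\rho(\theta)-N_\rho(\tau)-\E_\rho[\exp(u)-1-u]+\nabla e(\tau)^\top I_\tau^{-1}\E_{p_\theta}s_\tau .
\]

We bound the last two terms. The function $\exp(u)-1-u$ is nonnegative, its mean under $p_\tau$ is $\KL(p_\tau\|p_\theta)$, and $\rho/p_\tau$ is uniformly bounded away from zero. The ratio $\KL(p_\tau\|p_\theta)/|\Delta|^2$ is also bounded away from zero. Near the diagonal this follows from invertibility of the Fisher information, and elsewhere from identifiability and compactness. So there is $\lambda>0$ with
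\[
\E_\rho[\exp(u)-1-u]\ge3\lambda|\Delta|^2\qquad\text{for all }\rho,\theta,\tau .
\]
Next, Taylor's theorem gives $I_\tau^{-1}\E_{p_\theta}s_\tau=\Delta+O(|\Delta|^2)$ uniformly. Together with the embedding in $C^2$, this yields a constant $C_1>0$, depending only on the model, such that
\[
\nabla e(\tau)^\top I_\tau^{-1}\E_{p_\theta}s_\tau\le e(\theta)-e(\tau)+C_1\|e\|\,|\Delta|^2 .
\]
Choosing $\eta=\lambda/C_1$, we obtain
\begin{equation}\label{eq:g}
\E_{p_\theta}g\le F(\theta)-F(\tau)-2\lambda|\Delta|^2 ,
\end{equation}
with equality when $\tau=\theta$.

Take $C_2>0$ such that $|w(\theta)-w(\tau)|\le C_2\|w\|\,|\Delta|$ for all $w\in H$, and choose $\Gamma=C_2^2/(2\lambda)$. Then $C_2\|w\|\,|\Delta|\le\frac\Gamma2\|w\|^2+\lambda|\Delta|^2$. Adding Eqs.~\ref{eq:f} and~\ref{eq:g} and applying this to $w=F-N_P$, we find
\[
\E_Pf+\E_{p_\theta}g\ \le\ N_P(\theta)+\Gamma\|N_P\|^2-\tfrac\Gamma2\|F-N_P\|^2-\lambda|\theta-\tau|^2 .
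\]

Suppose that $\|N_P-N_\rho\|\le\eta$ for some $\rho\in\cP$. Then the triple $(\rho,N_P,\theta)$ is available, and it attains $N_P(\theta)+\Gamma\|N_P\|^2$. This proves the value identity with $C(P)=\Gamma\|N_P\|^2-2K-2\log2$. It also shows that every best response has $F=N_P$ and $\tau=\theta$. Whichever $\rho$ it uses, its generator gradient is
\[
\E_{p_\theta}[s_\theta g]=-\E_\rho s_\theta+\nabla e(\theta)=\nabla N_\rho(\theta)+\nabla e(\theta)=\nabla N_P(\theta)=-\E_Ps_\theta .
\]

It remains to check that $Z=\|N_{P_n}-N_\rho\|\le\eta$ with high probability when the samples come from $\rho$. Independence gives $\E Z^2\le M^2/n$, so $\E Z\le\eta/2$ once $n\ge n_0=4M^2/\eta^2$. Changing one sample changes $Z$ by at most $2M/n$. The bounded differences inequality \citep{mcdiarmid} states that a function of $n$ independent variables, each able to change it by at most $d$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nd^2))$. Hence $\Pr(Z>\eta)\le e^{-an}$ with $a=\eta^2/(8M^2)$.
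\end{proof}

On this event the minimax estimator is the maximum likelihood estimator. The construction does not rely on altering the discriminator at isolated training points. If the members of $\cP$ and of the model are continuous in $x$, then so are both heads of every discriminator in $\cD$. Unlike $\cD_{c,R}$, however, this class is built from the model's densities, so it does not give a likelihood-free algorithm.

\section{Discussion}

Our analysis shows that a GAN can perform maximum likelihood estimation without leaving the distinguishability game. The obstacle identified by \citet{goodfellow15} comes from the rigid link between the two payoffs of a deterministic classifier. In function space it affects every deterministic class, and for networks with an output bias that can represent $\frac12$ it affects every smooth model with nonzero Fisher information. One random bit removes it. Among classes containing $\frac12$, the largest multiple of the likelihood that the game can then represent on all ratios up to $R$ is exactly $c_R$.

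These results concern expected gradients at a best response. They do not guarantee that simultaneous gradient training converges. They also do not remove the high variance that Goodfellow pointed out, since Eq.~\ref{eq:fs} forces the cost of a sample to grow linearly with $r$. Two deterministic cases remain open for parametric generators. One is that of classes that exclude $\frac12$. The other is that of rank-one models with no output bias, where Eqs.~\ref{eq:one} and~\ref{eq:skew} show that an exception would need the squared skewness of the score to equal $8c/(1-2c)$.

\end{document}
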